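# Optimal Monte Carlo rates for elliptic mean-field SDEs on the torus, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast randomized algorithms can compute expectations and conditional expectations for a McKean–Vlasov SDE with kernel interaction in both drift and diffusion. The equation is uniformly elliptic and is posed on the torus of fixed dimension $d$. The kernels and the initial density have Hölder smoothness $s>0$, and the payoff has smoothness $s+2$. With $n$ operations on real numbers, the best worst-case root mean square error for an expectation is $n^{-1/2-s/(2d)+o(1)}$. For a conditional expectation, computed as a function in $L^2$, the optimal exponent is
$$\min\Big\{\frac12+\frac{s}{2d},\ \frac14+\frac{s+2}{2d},\ \frac{s+2}{d}\Big\}.$$
These rates are attained by alternating regression with a branching particle correction. For $d\ge 2s+4$ we also obtain the optimal exponent for the continuation functions of optimal stopping problems with finitely many dates and Lipschitz rewards.

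## 1 Introduction

A mean-field SDE describes a typical member of a large interacting population. Its coefficients contain its own unknown law, so a numerical method has to approximate the law and the dynamics together. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $W$ be a $d$-dimensional Brownian motion, and consider on $[0,T]$
$$dX_t=\int_{\mathbb T}a(X_t,y)\mu_t(dy)\,dt+\int_{\mathbb T}b(X_t,y)\mu_t(dy)\,dW_t,\qquad \mu_t=\operatorname{Law}(X_t),\tag{1}$$
where $X_0$ has density $p_0$. We want to compute
$$\theta=\mathsf E f(X_T)\qquad\text{and}\qquad w_t(x)=\mathsf E[f(X_T)\mid X_t=x],\quad x\in\mathbb T.\tag{2}$$

The usual approach replaces $\mu_t$ by the empirical measure of $N$ interacting particles, at a cost of $N^2$ kernel evaluations per time step. Belomestny and Schoenmakers [4] estimate $w_t$ by regression on these particles. They bound the error on $\mathbb R^d$ without ellipticity, and propose applications to optimal stopping (continued in [5]) and to variance reduction. This leaves open what the two problems in (2) really cost. Even with independent samples, regression from noisy responses needs $\varepsilon^{-2-d/(s+2)}$ observations to recover a general $C^{s+2}$ function with accuracy $\varepsilon$ [20].

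For $\theta$, the benchmark has been the Monte Carlo cost $\varepsilon^{-2}$. Multi-index particle methods approach it under assumptions on the level variances [8]. Multilevel Picard methods approximate paths at cost $\varepsilon^{-2-\delta}$ for additive noise [15] and $\varepsilon^{-4-\delta}$ for interacting diffusion coefficients [18], with polynomial dependence on $d$. The quasi-Monte Carlo bounds of [14] are conditional on models for bias and variance. For ordinary SDEs, regression-based control variates give costs below $\varepsilon^{-2}$ [3].

In this paper we find the optimal exponents for both problems in (2), for uniformly elliptic equations with Hölder data. No smallness is required of the interaction or of $T$. The upper bounds count every operation, and the lower bounds hold for every randomized algorithm. To our knowledge these are the first matching randomized bounds for McKean–Vlasov equations over Hölder classes in fixed dimension.

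The closest earlier results concern linear equations. For Fredholm equations with $C^s$ kernels, Heinrich and Mathé [12] found the exponent $\frac12+\frac s{2d}$ for functionals, and Heinrich [10] found $\min\{\frac14+\frac s{2d},\frac sd\}$ for the whole solution. Related results cover elliptic equations with a fixed operator [11], Feynman–Kac integrals [17], and parabolic equations with variable drift [19]. In (1) the equation for the law is nonlinear, and its leading coefficient is itself an unknown integral.

We borrow several ideas. Separation of the main part and lower bounds by random bumps go back to Bakhvalov [1]. Multilevel sampling in space is Heinrich's [10], and iterated control variates are due to Halton [9] and Gobet and Maire [7]. We also use the probabilistic parametrix [2] and branching representations of polynomial nonlinearities [13]. The main new ingredient is Theorem 5. It samples the error of a regression estimate by a random function which, together with its rescaled derivatives, is almost as small as that error.

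**Remark 1.** We use the real number model. Unit cost is charged for an arithmetic operation, a comparison, a memory access, an elementary function (including the integer part) and a uniform random number. The same charge applies to evaluating $a,b,p_0,f,\nabla f$ or $\nabla^2f$ at a point. No SDE or PDE is assumed to be solvable exactly. Our results concern exponents: the constants depend badly on $d$ and on the loss $\delta$ below, and we make no claim about practical efficiency.

## 2 Optimal rates for expected functionals

Let $C^s$ be the Hölder space of order $s>0$. For integer $s$ we require Lipschitz derivatives of order $s-1$. Norms of vector and matrix functions are maxima over entries. Fix $L\ge1$, and let $\mathcal D$ be the set of data $(a,b,p_0,f)$ such that:

**(A1)** $p_0$ is a probability density, and $\|a\|_{C^s},\|b\|_{C^s},\|p_0\|_{C^s},\|f\|_{C^{s+2}}\le L$.

**(A2)** $\langle b(x,y)\xi,\xi\rangle\ge|\xi|^2/L$ for all $x,y\in\mathbb T$ and $\xi\in\mathbb R^d$.

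Equation (1) then has a solution that is unique in law (Lemma 7). Define
$$e_n(\theta)=\inf_{\hat\theta}\sup_{\mathcal D}\big(\mathsf E|\hat\theta-\theta|^2\big)^{1/2},\qquad e_n^q(w_t)=\inf_{\hat w}\sup_{\mathcal D}\big(\mathsf E\|\hat w-w_t\|_{H^q(\mathbb T)}^2\big)^{1/2}.$$
The infima run over all adaptive randomized algorithms of cost at most $n$, and $H^0=L^2$. Our algorithms return $\hat w$ as a list of Fourier coefficients. The lower bounds allow any output.

**Theorem 2.** *Let $d\ge1$, $s>0$, $0\le t<T$ and $q\in\{0,1\}$. Put*
$$\gamma=\frac12+\frac s{2d},\qquad \gamma_q=\min\Big\{\gamma,\ \frac14+\frac{s+2-q}{2d},\ \frac{s+2-q}{d}\Big\}.$$
*For the class defined by (A1) and (A2) there is $c_1>0$, and for each $\delta>0$ there is $C$, such that for all $n\ge1$*
$$c_1n^{-\gamma}\le e_n(\theta)\le Cn^{-\gamma+\delta},\qquad c_1n^{-\gamma_q}\le e_n^q(w_t)\le Cn^{-\gamma_q+\delta}.$$
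*The lower bounds hold even if $b=\mathrm{Id}$, $p_0=1$, $f$ is a fixed smooth function, and only evaluations of $a$ are charged. For deterministic algorithms the worst-case errors are at least $c_1n^{-s/(2d)}$.*

Up to a factor $\varepsilon^{-o(1)}$, the cost of computing $w_t$ in $L^2$ with accuracy $\varepsilon$ is therefore as follows.

| Dimension | Cost | Limiting factor |
|---|---|---|
| $d\le4$ | $\varepsilon^{-2d/(d+s)}$ | computing a single expectation |
| $4\le d\le2s+4$ | $\varepsilon^{-4d/(d+2s+4)}$ | integrating the kernel in $y$, locally in $x$ |
| $d\ge2s+4$ | $\varepsilon^{-d/(s+2)}$ | tabulating a $C^{s+2}$ function |

**Remark 3.** Suppose that $a(x,y)=a_1(x)+a_2(x-y)$, and likewise for $b$, with summands that are bounded in $C^s$ and can be evaluated separately. Then the optimal exponents are $\frac12+\frac sd$ for $\theta$ and $\min\{\frac12+\frac sd,\frac{s+2-q}d\}$ for $w_t$, so the middle regime disappears. This is proved along with Theorem 2.

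### 2.1 The regression algorithm

Let $p_t$ be the density of $\mu_t$. The algorithm maintains an approximation $(\tilde p,\tilde w)$ of $(p,w)$ that is piecewise polynomial in time and trigonometric of degree $m\approx n^{1/(2d)}$ in space.

- In one *round*, it samples $p-\tilde p$ and $(1-\Delta)(w-\tilde w)$ with branching particles, fits the sample means on a grid, and updates the approximation.
- It starts from Brownian motion and moves the data to $(a,b,p_0,f)$ in small steps, with one round per step. A bounded number of further rounds brings the error to about $m^{-s}$.
- It estimates the remaining error from about $m^{2d}$ samples. For $w_t$, these are spread over randomly shifted grids of different resolutions.

## 3 Applications

### 3.1 Optimal stopping

Once the flow $(\mu_t)$ is fixed, (1) is a Markov diffusion. Denote its transition operators by $P_{t,u}$, so that $w_t=P_{t,T}f$. Fix dates $0\le t_1<\dots<t_J=T$ with $J\ge2$. Let the rewards $Z_j$ satisfy $\|Z_j\|_{C^1}\le L$ and be available at unit cost. The continuation functions are given by
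$$\mathcal C_J=-L,\qquad \mathcal C_j=P_{t_j,t_{j+1}}\max(Z_{j+1},\mathcal C_{j+1}).$$
It is optimal to stop at the first date with $Z_j\ge\mathcal C_j$. The maxima are only Lipschitz, so Theorem 2 does not apply directly.

**Theorem 4.** *Let $a,b,p_0$ satisfy (A1) and (A2). For each $\delta>0$ there are algorithms of cost at most $n$ such that, uniformly over these data and rewards,*
$$\max_{j<J}\big(\mathsf E\|\hat{\mathcal C}_j-\mathcal C_j\|^2_{L^2(\mu_{t_j})}\big)^{1/2}\le Cn^{-\min\{1/2,\,(s+2)/d\}+\delta}.$$
*The constant depends on the dates. If $d\ge2s+4$, every randomized algorithm of cost $n$ has worst-case error at least $c_1n^{-(s+2)/d}$.*

We do not claim optimality for $d<2s+4$.

### 3.2 Variance reduction

The control variate proposed in [4] is a stochastic integral built from an estimate of $\nabla w_t$. The case $q=1$ of Theorem 2 gives the optimal cost of computing $w_t$ together with this gradient.

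Even the exact gradient need not improve the order $N^{-1/2}$ of a particle estimate. For a simple illustration on the real line, take $a(x,y)=y$, $b=1$, $X_0=0$ and $f(x)=x$. Then $w_t(x)=x$. With bars denoting particle averages, the controlled estimate is
$$\bar X_T-\bar W_T=\int_0^T(e^{T-u}-1)\,d\bar W_u,$$
whose variance is $N^{-1}\int_0^T(e^u-1)^2du$. The control misses the response of the mean field to the noise.

Our construction includes this response, through the terms $a[\rho]$ and $b[\rho]$ in (6). Under (A1) and (A2) it computes $\theta$ at cost $\varepsilon^{-2d/(d+s)-o(1)}$. This is below $\varepsilon^{-2}$ for every $d$ and every $s>0$, and no other method has a better exponent.

## 4 Perturbation analysis around a regression estimate

Write $a[g](x)=\int a(x,y)g(y)dy$, and put
$$A=a[p],\qquad B=b[p],\qquad S=\tfrac12BB^\top,\qquad \mathcal L=S:\nabla^2+A\cdot\nabla .$$
Then $S\ge(2L^2)^{-1}\mathrm{Id}$, and
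$$\partial_tp=\nabla^2:(Sp)-\nabla\cdot(Ap),\qquad \partial_tw+\mathcal Lw=0,\quad w_T=f.\tag{3}$$

The exponents are continuous in $s$, so for the upper bounds we may assume $s\notin\mathbb N$. Fix $\alpha>0$ with $10\alpha<s$ and $s-3\alpha>\lfloor s\rfloor$. For a sufficiently large integer $m$ set
$$Q=\lceil m^\alpha\rceil,\qquad r=s-\alpha,\qquad \nu=2s+d+4,\qquad \tau_1=m^{-8\nu/\alpha}.$$
Constants $C$ may depend on $d,s,L,T,\alpha$. Exponents $c$ depend only on $d$ and $s$. We write $x\lesssim y$ for $x\le C(\log m)^Cy$, and call a quantity *negligible* if it is $O(Q^cm^{-\nu})$.

We work with the rescaled norm
$$\|g\|_*=\|g(\cdot/m)\|_{C^r(\mathbb R^d)},\qquad \|g\|_\infty\le\|g\|_*\le\|g\|_{C^r}\le m^r\|g\|_*.$$
It is translation invariant. It obeys the usual Hölder bounds for products and for compositions with smooth functions, uniformly in $m$.

Let $\mathcal I$ be trigonometric interpolation of degree $m$ in each variable on the uniform grid, which is the least squares fit on that grid. Let $V$ be a smooth Fourier cutoff that fixes trigonometric polynomials of degree $3m$ and has values of degree at most $6m$. It is bounded on $L^\infty$ uniformly in $m$. We need three facts.

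**(F1)** By the Jackson and Bernstein inequalities,
$$\|g-Vg\|_*\le Cm^{-s}\|g\|_{C^s},\qquad \|g-\mathcal Ig\|_*\lesssim m^{-s}\|g\|_{C^s}.$$
If $g$ has degree at most $6m$, then $\|g\|_*\le C\|g\|_\infty$.

**(F2)** If $g$ has degree at most $6m$, $|\beta|\le2$ and $\omega\ge\min(1,1/T)$, then
$$\|\partial^\beta(\omega-\Delta)^{-1}g\|_\infty\lesssim\omega^{|\beta|/2-1}\|g\|_\infty .$$
To see this, integrate $\|\partial^\beta e^{\tau\Delta}g\|_\infty\le C\min(m,\tau^{-1/2})^{|\beta|}\|g\|_\infty$ against $e^{-\omega\tau}d\tau$.

**(F3)** Call $g$ *regular* if $\|g\|_*\le C$ and $\|g(\cdot-z)-g\|_*\le C|z|^\alpha$ for all $z$. Functions bounded in $C^s$ are regular, and so are products of regular functions. A polynomial $\tilde g$ of degree $m$ is regular if it lies within uniform distance $C/Q$ of some $g$ bounded in $C^s$. Indeed, the increments of $\tilde g-Vg$ have norm at most $C\min(1,m|z|)/Q\le C|z|^\alpha$.

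Next we define the time mesh. Cut $[0,T]$ at the points $2^{-j}T$ and $T-2^{-j}T$, $1\le j\le j_0$, where $2^{-j_0}\asymp m^{-s-2}$. Let $1/\omega(t)$ be the length of the piece containing $t$, so that $\int_0^T\omega\lesssim1$. Divide each piece, except the two end pieces, into $Q$ equal cells. Each end piece is one cell. Put $\kappa+1$ equidistant *nodes* in each cell, including its endpoints, where $\kappa=\lceil s/\alpha\rceil$.

Let $v=(1-\Delta)w$. An *$\eta$-approximation* is a pair $(\tilde p,\tilde v)$ of continuous functions, of degree $\kappa$ in $t$ on each cell and of trigonometric degree $m$ in $x$, such that at every node
$$\|\tilde p_t-p_t\|_\infty\le\eta,\qquad\|\tilde v_t-v_t\|_\infty\le\eta .$$
We put $\tilde w=(1-\Delta)^{-1}\tilde v$, $\rho=p-\tilde p$ and $\psi=w-\tilde w$.

**Theorem 5.** *Let an $\eta$-approximation be given, with $m^{-s}\le\eta\le Q^{-3}$. After $Cm^{2d}Q^c$ operations the following is possible for every $t\in[0,T]$, and for $g=\rho_t$ or $g=\partial^\beta\psi_t$ with $|\beta|\le2$. One can draw independent copies of a random function $U$ satisfying*
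$$\|U\|_*\le CQ^3\eta\quad\text{almost surely},\qquad \|\mathsf EU-g\|_\infty\le Cm^{-\nu}.$$
*Outside an event of probability at most $Ce^{-(\log m)^2/C}$, any value $U(x)$ can be computed with error at most $m^{-2\nu}$ in $CQ^c$ operations.*

We call $U$ a *sampler* of $g$.

*Proof.* **Step 1: residuals.** Let $\Pi$ be interpolation at the time nodes. For $g=p$ and $g=v$,
$$\|\Pi Vg-Vg\|_\infty+\|\omega^{-1}\partial_t(\Pi Vg-Vg)\|_\infty\le Cm^{-s}.$$
On interior cells Lemma 7 gives $\|\partial_t^{\kappa+1}g\|_\infty\le C\omega^{\kappa+1}$, so the left side is at most $CQ^{-\kappa}$. On the end cells we use $\|\partial_tVg\|_\infty\le Cm^2$, which follows from (3).

The nodal values of $\tilde g-\Pi Vg$ are $O(\eta)$. Markov's inequality for polynomials therefore gives
$$\|\tilde g-Vg\|_\infty\le C\eta,\qquad\|\omega^{-1}\partial_t(\tilde g-Vg)\|_\infty\le CQ\eta.\tag{4}$$
By (F1) and (F2), $\|\rho_t\|_*\lesssim\eta$ and $\|\partial^\beta\psi_t\|_*\lesssim\eta$ for $|\beta|\le2$.

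Let $\tilde a,\tilde b$ be the interpolants of $a,b$ in all $2d$ variables. Set $\tilde A=\tilde a[\tilde p]$, $\tilde B=\tilde b[\tilde p]$ and $\tilde S=\frac12\tilde B\tilde B^\top$, and let $\tilde{\mathcal L}$ be the corresponding operator. These coefficients differ from the true ones by $\lesssim\eta$. Hence $\tilde S$ is uniformly elliptic, and $\tilde p,\tilde A,\tilde B,\tilde S$ are regular. Define polynomials $R,R'$ of degree $3m$ by
$$(\omega-\Delta)R=\nabla^2:(\tilde S\tilde p)-\nabla\cdot(\tilde A\tilde p)-\partial_t\tilde p,\qquad(\omega-\Delta)R'=\partial_t\tilde w+\tilde{\mathcal L}\tilde w .$$
Applying $V$ to (3) shows that the two right sides equal
$$\nabla^2:V(\tilde S\tilde p-Sp)-\nabla\cdot V(\tilde A\tilde p-Ap)+\partial_t(Vp-\tilde p)$$
and
$$(1-\Delta)^{-1}\partial_t(\tilde v-Vv)+V(\tilde{\mathcal L}\tilde w-\mathcal Lw),$$
respectively. So (4), (F1) and (F2) give
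$$\|R_t\|_*+\|\partial^\beta R'_t\|_*\lesssim Q\eta,\qquad|\beta|\le2.\tag{5}$$
We also have
$$A-\tilde A=(a-\tilde a)[\tilde p]+a[\rho],\qquad B-\tilde B=(b-\tilde b)[\tilde p]+b[\rho].\tag{6}$$

**Step 2: integral equations.** Let $\Gamma^x_{u,t}$ be the centred Gaussian density on $\mathbb R^d$ with covariance $2\int_u^t\tilde S_{u'}(x)du'$. Put
$$\mathcal G_\beta[h](t,x)=\int_0^t\int_{\mathbb R^d}\partial_z^\beta\Gamma^x_{u,t}(z)\,h_u(x,x-z)\,dz\,du .$$
Define $\mathcal G'_\beta$ in the same way with $\int_t^T$ and $\Gamma^x_{t,u}$. Inside the brackets, a function written without an argument is evaluated at $x'=x-z$.

Freeze $\tilde S$ at a point and apply Duhamel's formula. Differentiate in space where needed, and then evaluate at the freezing point. This gives
$$\rho=\Gamma^x_{0,t}*\rho_0+\mathcal G_0[\omega R]+\sum_{i,j}\mathcal G_{e_i+e_j}\big[(Sp-\tilde S\tilde p-\tilde S(x)\rho-R\,\mathrm{Id})_{ij}\big]-\sum_i\mathcal G_{e_i}\big[(Ap-\tilde A\tilde p)_i\big]\tag{7}$$
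and, for $|\beta|\le2$,
$$\begin{aligned}\partial^\beta\psi={}&\Gamma^x_{t,T}*\partial^\beta\psi_T+\mathcal G'_0[\omega\,\partial^\beta R']-\sum_i\mathcal G'_{2e_i}[\partial^\beta R']\\&+\mathcal G'_\beta\big[(\tilde S-\tilde S(x)):\nabla^2\psi+\tilde A\cdot\nabla\psi+(\mathcal L-\tilde{\mathcal L})w\big].\end{aligned}\tag{8}$$
The time integrals converge because the integrands are Hölder continuous in $x'$ and derivatives of $\Gamma$ have integral zero. The functions $\rho_0$ and $\partial^\beta\psi_T$ can be evaluated from the data.

**Step 3: randomization.** Substitute (6), $p=\tilde p+\rho$ and $w=\tilde w+\psi$ into (7) and (8), and expand. Write each $y$-integral as an expectation over its own uniform point.

Put $\tau=|t-u|$ and $z=\sqrt{\Lambda\tau}\,\xi$, where $\xi$ is standard normal and $\Lambda$ is a constant with $4\tilde S\le\Lambda\,\mathrm{Id}$. Let $\bar S$ be the average of $\tilde S$ between the two times. Then
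$$\int\partial^\beta\Gamma^x(z)h(z)\,dz=\tau^{-|\beta|/2}\,\mathsf E\big[G_\beta(\bar S(x),\xi)\,h(z)\big].$$
The explicit function $G_\beta$ and each of its derivatives in the matrix argument are bounded by $Ce^{-|\xi|^2/4}$. Therefore
$$\|G_\beta(\bar S(\cdot),\xi)\|_*\le Ce^{-|\xi|^2/4}.\tag{9}$$
The law of $z$ does not depend on $x$. This is what will make the sampler smooth in $x$.

In the two terms containing $\omega$, draw $u$ with density proportional to $\omega$. In all other time integrals discard $\tau<\tau_1$. By Hölder continuity of the integrands, this causes an error $\lesssim Q^2\tau_1^{\alpha/2}$. Except in case (e) below, draw $\tau$ with density proportional to $1/\tau$ on $(\tau_1,T)$, which costs a factor $\lesssim1$. Times outside the range of integration get weight zero.

As unknowns we take
$$e^{-\lambda t}\rho_t\qquad\text{and}\qquad Q^{-1}e^{-\lambda(T-t)}\partial^\beta\psi_t,\quad|\beta|\le2,$$
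where $\lambda$ is a constant chosen below. The system now has the form required in Lemma 8, with a bounded number of monomials of degree at most three. Each monomial contains at most one derivative of $\psi$, and those in (7) contain none. Their sizes are as follows.

(a) Monomials without an unknown have size $\lesssim Q\eta$, by (5) and (F1).

(b) Monomials with two or three unknowns have size $\lesssim1$.

(c) Monomials with one unknown and a factor $a-\tilde a$ or $b-\tilde b$ have size $\lesssim m^{-s}$.

(d) Monomials in (8) of degree one whose unknown is $\rho$ have size $\lesssim1/Q$, because of the rescaling.

(e) The remaining monomials are linear in $\rho$ in (7), or linear in $\psi$ in (8). We claim that, for given $\tau$, their weights can be arranged to have norm at most $C\tau^{-1+\alpha/2}$ before rescaling, with no logarithm.

The claim follows from (9) if at most one derivative falls on $\Gamma$. It also holds for the terms with the factor $\tilde S(x')-\tilde S(x)$, since $\tilde S$ is regular. Two terms are left. The first occurs in (7), with integrand
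$$\int\Theta(x',y)\rho(y)dy,\qquad\Theta(\cdot,y)=\tfrac12\tilde p\,\big(\tilde Bb(\cdot,y)^\top+b(\cdot,y)\tilde B^\top\big).$$
Subtracting $\Theta(x,y)$ does not change the $z$-integral, and $\Theta(\cdot,y)$ is regular. The second is $\tilde A\cdot\nabla\psi$ in (8) with $|\beta|=2$. Write $\tilde A=(\tilde A-\tilde A(x))+\tilde A(x)$. The first part is handled by regularity. In the second, move one derivative from $\Gamma$ to $\nabla\psi$. This proves the claim.

In case (e) we draw $\tau$ with density proportional to $\tau^{-1+\alpha/4}$ on $(0,T)$. After rescaling, the sizes are at most $C\sup_\tau\tau^{\alpha/4}e^{-\lambda\tau}$, with $C$ independent of $\lambda$ and $m$. Fix $\lambda$ so that this is below the constant $\epsilon_0$ of Lemma 8.

For large $m$, that lemma applies with $\mathcal A=Q^2\eta\le1/Q$ and depth $\lceil\nu\log_2m\rceil$. Undoing the rescaling gives the two asserted bounds.

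**Step 4: cost.** There are $\lesssim Q$ time cells. On each, the coefficients of $\tilde A$ and $\tilde B$ cost $Cm^{2d}$ operations. Those of $\tilde a,\tilde b,\tilde S,R,R'$ are obtained by the fast Fourier transform.

Tabulate all the trigonometric polynomials involved on grids with about $Qm$ points per axis, at total cost $Cm^{2d}Q^c$. Local Lagrange interpolation with $Q$ points per axis then evaluates them anywhere in $CQ^c$ operations. By Bernstein's inequality, the error is at most $(C/Q)^Q$ times the uniform norm. The average $\bar S(x)$ is computed cell by cell.

Outside the stated exceptional event, the tree in Lemma 8 has at most $(\log m)^2$ vertices. Negative powers of $\tau$ occur only for $\tau\ge\tau_1$. Each weight is thus bounded by $m^C$ and is $m^C$-Lipschitz in the evaluated values. The total evaluation error is at most $e^{-Q}m^{C(\log m)^2}\le m^{-2\nu}$. ∎

## 5 Proofs

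### 5.1 Upper bounds in Theorem 2

We first turn a sampler into an estimate of a function. The following lemma is a Fourier version of the multilevel method of [10].

**Lemma 6.** *Let $U$ be a continuous random function whose Fourier coefficients satisfy, almost surely,*
$$\sum_{1+|k|_\infty\ge K}|\hat U_k|^2\le\varpi(K)^2,\qquad K\ge1.$$
*For $n_0\ge2$ and $q\in\{0,1\}$, one can compute a trigonometric polynomial $\hat h$ of degree at most $2n_0^{1/d}$ with*
$$\mathsf E\|\hat h-(1-\Delta)^{-1}\mathsf EU\|_{H^q}^2\le\frac{C\log n_0}{n_0}\max_{1\le K\le n_0^{1/d}}K^{d+2q-4}\varpi(K)^2 .$$
*This takes $Cn_0(\log n_0)^2$ operations and values of copies of $U$.*

*Proof.* For dyadic $K\le n_0^{1/d}$ consider the shell $K\le1+|k|_\infty<2K$. Evaluate one copy of $U$ on the grid of mesh $1/(4K)$, shifted by an independent uniform $\zeta\in\mathbb T$. The resulting discrete Fourier coefficient $c_k$ has the expansion
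$$c_k=\sum_{l\in\mathbb Z^d}\hat U_{k+4Kl}\,e^{2\pi i\,4Kl\cdot\zeta}\qquad\text{in }L^2(d\zeta).$$
Hence $\mathsf Ec_k=\mathsf E\hat U_k$. As $k$ runs over the shell, the frequencies $k'=k+4Kl$ are distinct and satisfy $1+|k'|_\infty\ge K$. So the sum of $\mathsf E|c_k|^2$ over the shell is at most $\varpi(K)^2$.

Average $\lceil n_0K^{-d}\rceil$ independent repetitions, and divide by $1+4\pi^2|k|^2$. The shell contributes at most $CK^{d+2q-4}\varpi(K)^2/n_0$ to the mean square error. The frequencies beyond the last shell obey the same bound, since there $K^d\asymp n_0$. ∎

**One round.** Let an $\eta$-approximation be given as in Theorem 5. At each time node and each grid point, average $Q^{10}$ independent samples of $\rho$ and of $(1-\Delta)\psi$. Apply $\mathcal I$ to the averages and add the results to $(\tilde p,\tilde v)$. At a node,
$$\tilde p_t^{\rm new}-p_t=(\mathcal Ip_t-p_t)+\mathcal I(\text{average}-\rho_t),$$
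and likewise for $v$. By Hoeffding's inequality and a union bound, the new error is $\lesssim m^{-s}+Q^{-2}\eta$ with probability at least $1-m^{-3\nu}$. For large $m$ it is then at most
$$\tfrac12\max(Qm^{-s},\ \eta/Q).\tag{10}$$

**Initialization.** The set $\mathcal D$ is convex and contains $(0,\mathrm{Id},1,0)$, for which $(p,v)=(1,0)$. Move from this point to the given data in $Q^4$ equal steps. By Lemma 7, each step changes $(p,v)$ by at most $CQ^{-4}\le Q^{-3}/2$. By (10), one round after each step keeps the error below $Q^{-3}/2$.

At the end, $\lceil s/\alpha\rceil$ further rounds give an $\eta$-approximation with $\eta=Qm^{-s}$. The cost so far is $Cm^{2d}Q^c$. The final samplers satisfy
$$\|U\|_*\le CQ^4m^{-s}.\tag{11}$$

**The expectation.** We have
$$\theta=\int(\mathcal If)\tilde p_T+\int\big[(f-\mathcal If)\tilde p_T+f\rho_T\big].$$
The first integral is computed from Fourier coefficients. For the second, use $m^{2d}$ uniform points, each with an independent sampler of $\rho_T$. By (11), the root mean square error is at most $CQ^4m^{-s-d}$.

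**The function.** Apply Lemma 6 with $n_0=m^{2d}$ to the sampler of $(1-\Delta)\psi_t$, and put $\hat w=\tilde w_t+\hat h$. By (11) and Jackson's inequality we may take
$$\varpi(K)=CQ^4m^{-s}\min\{1,(m/K)^r\}.$$
The maximum in Lemma 6 is then attained at $K=1$, $m$ or $m^2$. The root mean square error is thus at most
$$CQ^c\big(m^{-s-d}+m^{-(s+2-q)-d/2}+m^{-2(s+2-q)}\big)\le CQ^cm^{-2d\gamma_q}.$$
The sampler bias and the evaluation errors are negligible.

**Exceptional events.** The algorithm returns zero if a tree has more than $(\log m)^2$ vertices or if an operation is undefined. Otherwise it projects its output onto a fixed ball that contains all possible targets, which exists by Lemma 7. The probability that it aborts or that some round fails is $O(m^{-2\nu})$. The contribution to the root mean square error is negligible, and the cost is always at most $Cm^{2d}Q^c$.

Choose the largest $m$ that the budget $n$ allows. Since $c$ does not depend on $\alpha$, taking $\alpha$ small proves the upper bounds.

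For the kernels of Remark 3, interpolate the summands in $d$ variables. Convolution is diagonal in Fourier space, so all the rounds together cost $Cm^dQ^c$. Use $m^d$ samples for $\theta$ and $n_0=m^d$ for $w_t$. The errors are $CQ^cm^{-s-d/2}$ and $CQ^c(m^{-s-d/2}+m^{-(s+2-q)})$, as claimed. ∎

### 5.2 Lower bounds in Theorem 2

Here $c_1$ denotes small positive constants, and we may assume that $n$ is large. Take $b=\mathrm{Id}$, $p_0=1$, $f(x)=c_1\sin2\pi x_1$ and
$$a=c_1\ell^s\sum_{i=1}^{2n}\sigma_i\varphi_i\,e_1,\qquad\sigma_i=\pm1 .$$
The $\varphi_i$ are rescaled copies of one smooth bump with values in $[0,1]$. They are supported in disjoint open cubes of side $\ell$, and equal one on the concentric cubes of side $\ell/2$. We use two families.

- **Family I.** The cubes lie in $[0,1/8]^{2d}$, and $\ell\asymp n^{-1/(2d)}$. Put $h=\ell^{s+d}$.
- **Family II.** The bumps depend only on $x$, the cubes lie in $[0,1/8]^d$, and $\ell\asymp n^{-1/d}$. Put $h=\ell^s$.

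All these data belong to $\mathcal D$, and $\|a\|_\infty\le\ell^s$.

**The effect of one sign.** Let $w^0$ be the solution for $a=0$. Duhamel's formula, the gradient bound $C\tau^{-1/2}$ for the heat semigroup, and Gronwall's lemma give
$$\|\nabla w-\nabla w^0\|_\infty+\|p-1\|_\infty\le C\ell^s .$$
In particular, $p\ge1/2$, and $\partial_1w\ge c_1$ on $[0,T]\times[0,1/8]^d$. The same density bound holds for the Markov diffusion started from the uniform law at any time.

Let $a^+$ and $a^-$ differ only in the sign $\sigma_i$. The same argument in $L^1$ gives
$$\sup_u\|p_u^+-p_u^-\|_{L^1}\le C\|a^+-a^-\|_{L^1(\mathbb T^2)}.$$
Moreover,
$$w_t^+-w_t^-=\int_t^TP^+_{t,u}\big[(A_u^+-A_u^-)\cdot\nabla w_u^-\big]du,\qquad A^+-A^-=(a^+-a^-)[p^+]+a^-[p^+-p^-].$$
The last term is uniformly $O(\ell^{2s+2d})$ in Family I, and it vanishes in Family II.

Let $D_i$ be the $x$-projection of the cube of side $\ell/2$ on which $\varphi_i=1$. Whatever the other signs are,
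$$w_t^+-w_t^-\ge c_1h\int_t^TP^+_{t,u}1_{D_i}\,du-C\ell^{2s+2d}.$$
Integrating over $\mathbb T$ and using the density bound gives
$$\int_{\mathbb T}(w_t^+-w_t^-)\ge c_1h\ell^d.\tag{12}$$

Let $D_i'$ be the concentric cube of side $\ell/4$. Started in $D_i'$, the diffusion stays in $D_i$ for time $\ell^2$ with probability at least $c_1$. For $d\ge3$ we obtain
$$\int_{D_i'}(w_t^+-w_t^-)\ge c_1h\ell^{d+2}.\tag{13}$$
For $d\ge3$, the Hölder and Sobolev inequalities also give $|\int_{D_i'}g|\le C\ell^{d/2+q}\|g\|_{H^q}$.

**Averaging over the signs.** Choose the signs independently and uniformly, and fix the random numbers used by the algorithm. Its evaluations of $a$ meet at most $n$ cubes. Condition on these cubes and their signs. The output is then determined, and at least $n$ signs remain independent and uniform.

Write $\mathsf E'$ for the conditional expectation. By Bessel's inequality, the conditional mean square error is at least
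$$\sum_{i\text{ unseen}}\|\mathsf E'[\sigma_iw_t]\|_{H^q}^2,\qquad\text{where }\ \mathsf E'[\sigma_iw_t]=\tfrac12\mathsf E'[w_t^+-w_t^-].$$
By (12) this is at least $c_1nh^2\ell^{2d}$. The same bound holds for $\theta=\int w_0$. For $d\ge3$, (13) gives the further bound $c_1nh^2\ell^{d+4-2q}$.

In Family I these two bounds have orders
$$n^{-1-s/d}\qquad\text{and}\qquad n^{-1/2-(s+2-q)/d}.$$
In Family II they have orders
$$n^{-1-2s/d}\qquad\text{and}\qquad n^{-2(s+2-q)/d}.$$
For $d\le2$ only the first bound of each pair is needed. Averaging over the algorithm's random numbers proves the randomized lower bounds in Theorem 2 and Remark 3.

Finally, run a deterministic algorithm on Family I with all signs negative, and then change $n$ unseen signs one at a time. The output does not change. By (12), both $\theta$ and $\int w_t$ increase by at least $c_1n\ell^{s+2d}\asymp n^{-s/(2d)}$. ∎

### 5.3 Proof of Theorem 4

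For the lower bound, take $Z_J=f$ in the examples of Section 5.2. Then $\mathcal C_{J-1}=w_{t_{J-1}}$ and $p\ge1/2$.

For the upper bound, first run the rounds of Section 5.1 with $f=0$, so that (11) holds. By Bernstein's inequality, $\tilde A$ and $\tilde S$ are now bounded in $C^{s-2\alpha}$. Let $t<t'$ be consecutive dates, let $\|g\|_{C^\alpha}\le1$, and put $\phi_u=P_{u,t'}g$. We construct a sampler $U$ of $(1-\Delta)\phi_t$ with negligible bias and
$$\|U\|_{C^{s-3\alpha}}\lesssim Q^5.\tag{14}$$

**A series for $\phi$.** By (3) and Lemma 7, the coefficients $A,S$ are Hölder continuous in time and space. The interior and global Schauder estimates [6] bound $\|\phi_u\|_{C^{2+\alpha/2}}$ by $C(t'-u)^{-1-\alpha/4}\|g\|_\infty$ and by $C\|g\|_{C^{2+\alpha/2}}$, respectively. Interpolating between them gives
$$\|\phi_u\|_{C^{2+\alpha/2}}\le C(t'-u)^{-1+\alpha/4}.\tag{15}$$

The vector $\Phi=(\partial^\beta\phi)_{|\beta|\le2}$ satisfies (8) with $\phi$ in place of both $\psi$ and $w$, with $t'$ in place of $T$, and with $R'=0$. Write this equation as
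$$\Phi=\Phi^0+\mathcal K\Phi,\qquad\Phi_u^0(x)=\big(\partial^\beta\Gamma^x_{u,t'}*g(x)\big)_{|\beta|\le2}.$$
Let $\mathcal K'$ be obtained from $\mathcal K$ by discarding $\tau<\tau_1$ and by replacing $\rho$ in (6) with the mean of its sampler. By (15), the discarded part is at most
$$C\int_0^{\tau_1\wedge(t'-u)}\tau^{-1+\alpha/4}(t'-u-\tau)^{-1+\alpha/4}d\tau .$$
Since $\tau_1^{\alpha/8}=m^{-\nu}$, this and the bias bound of Theorem 5 give
$$\|((\mathcal K-\mathcal K')\Phi)_u\|_\infty\lesssim m^{-\nu}(t'-u)^{-1+\alpha/4}.\tag{16}$$

Put $\alpha'=\alpha^2/(8\nu)$, so that $\tau_1^{-\alpha'}\le Q$. For a given time gap $\tau$, the integrand of $\mathcal K'\Phi$ has the form $\mathsf E[(\Xi^1+\Xi^2)(x)\,\Phi(x-z)]$ with two matrix weights.

The weight $\Xi^1$ comes from the terms in case (e) of Theorem 5. The argument given there, now in the norm of $C^{s-3\alpha}$, yields
$$\|\Xi^1\|_{C^{s-3\alpha}}\le C\tau^{-1+\alpha'}.$$
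The weight $\Xi^2$ comes from $\mathcal L-\tilde{\mathcal L}$, with independent samplers substituted for $\rho$. By (11),
$$\|\Xi^2\|_*\le CQ^5m^{-s}\tau^{-1+\alpha'}.$$
In a product of $i$ translated weights, group the entries of the second kind together and use $\|\cdot\|_{C^r}\le m^r\|\cdot\|_*$ once. As $Q^5m^{-s}\le1$, the product has $C^{s-3\alpha}$ norm at most $Q^5C^i\prod\tau^{-1+\alpha'}$. Its uniform norm obeys the same bound without $Q^5$.

The term $\Phi^0$ is also the mean of a variable bounded by $C\tau^{-1+\alpha'}$, once we subtract $g(x)$ from $g$ for $|\beta|=2$. Thus $(\mathcal K'^{\,i}\Phi^0)_t$ is an integral over $i+1$ gaps with sum $t'-t$. By Dirichlet's integral and Stirling's formula, it is at most $C^{i+1}(i+1)^{-\alpha'i}$. The same calculation controls the propagation of the error (16). Consequently
$$\Phi_t=\sum_{i\le\log m}(\mathcal K'^{\,i}\Phi^0)_t$$
up to a negligible error. We may also discard last gaps below $\tau_1$.

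**Sampling the series.** Split the $i$-th integral according to which gap is longest. That gap is at least $(t'-t)/(i+1)$. In the corresponding step, write the convolution as an integral over $\mathbb T$ against the periodized Gaussian, and draw the endpoint uniformly. The weight of this step has $C^{s-3\alpha}$ norm $\lesssim1$ in the starting point. All later weights, including the value of $g$, no longer depend on $x$.

Draw the other $i$ gaps independently with density proportional to $\tau^{-1+\alpha'/2}$ on $(0,T)$. Return zero if they fall outside the region of integration. By the inequality of arithmetic and geometric means, the result has norm
$$\lesssim Q^5C^i\prod\tau^{\alpha'/2}\le Q^5C^i(T/i)^{i\alpha'/2},$$
where the last factor is one for $i=0$. Summing over $i$ and over the position of the longest gap proves (14).

A value of $U$ takes $CQ^c$ operations and evaluations of $g$. Evaluation errors are handled as in Step 4 of Theorem 5, with the periodizing sum truncated at distance $Q$.

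Now apply Lemma 6 with $q=0$ and $n_0=m^{2d}$. By (14) we may take $\varpi(K)=CQ^cK^{-s}$ for $K\le m^2$. This estimates $P_{t,t'}g$ with root mean square $L^2$ error at most
$$CQ^c\big(m^{-d}+m^{-2(s+2)}\big).\tag{17}$$

**Backward induction.** Set $\hat{\mathcal C}_J=-L$. Given $\hat{\mathcal C}_{j+1}$, let
$$g=\max\big(Z_{j+1},\min(\hat{\mathcal C}_{j+1},L)\big).$$
Estimate $P_{t_j,t_{j+1}}g$ as above with fresh samples, and project the estimate onto the $L^2$ ball of radius $L$. This defines $\hat{\mathcal C}_j$.

Each $\hat{\mathcal C}_j$ has degree at most $2m^2$, so its Lipschitz constant is at most $Cm^{d+2}$. Since $|g|\le L$, it follows that $\|g\|_{C^\alpha}\le CQ^{d+2}$. By linearity, (17) applies with a larger $c$.

The operator $P_{t_j,t_{j+1}}$ is a contraction from $L^2(\mu_{t_{j+1}})$ to $L^2(\mu_{t_j})$, and the densities $p_{t_j}$ are bounded. The errors (17) therefore add up over the dates. Exceptional events and the choice of $m$ and $\alpha$ are treated as in Section 5.1. ∎

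## 6 Appendix

**Lemma 7.** *Let $s\notin\mathbb N$. For data in $\mathcal D$, equation (1) has a solution that is unique in law, and*
$$\|\partial_t^ip_t\|_{C^s}+\|\partial_t^iw_t\|_{C^{s+2}}\le C_i\,(t(T-t))^{-i},\qquad i=0,1,2,\dots$$
*Moreover, $(p,w)\in L^\infty([0,T];C^s\times C^{s+2})$ is a Lipschitz function of the data in the norms of (A1).*

*Proof.* We use the following Schauder theorem. Let $S$ be uniformly elliptic, measurable in time and bounded in $C^s$. Then $\partial_t\phi=S:\nabla^2\phi+g$ is uniquely solvable, with
$$\sup_t\|\phi_t\|_{C^{s+2}}\le C\big(\|\phi_0\|_{C^{s+2}}+\sup_t\|g_t\|_{C^s}\big).\tag{18}$$
See [16] for $s<1$. The general case follows by differentiating the equation.

The theorem remains true if we add a uniformly bounded linear term $C^{s+2-\alpha}\to C^s$. Indeed, for $\phi_0=0$ interpolation gives $\|\phi_t\|_{C^{s+2-\alpha}}\le Ct^{\alpha/2}\sup\|g\|_{C^s}$, so a contraction argument works on short intervals. This covers the backward equation in (3).

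Next consider
$$\partial_tu=\nabla^2:(Su+\mathcal Nu+G)-\nabla\cdot(Au+\mathcal N'u+G'),\tag{19}$$
where $\mathcal N_t,\mathcal N_t':L^\infty\to C^s$ are uniformly bounded linear maps. Put $\phi=(1-\Delta)^{-1}u$ and $T_{ij}=\partial_i\partial_j(1-\Delta)^{-1}$. The leading term becomes $S:\nabla^2\phi+\sum[T_{ij},S_{ij}]u$, and
$$\|[T_{ij},S_{ij}]u\|_{C^s}\le C\|S\|_{C^s}\|u\|_{C^{s-\alpha}}.$$
To see this, use Bony's decomposition. Where $S$ has the lower frequency, the commutator gains $\alpha$ derivatives, because the dyadic kernels $K_l$ of $T_{ij}$ satisfy $\int|K_l(z)||z|^\alpha dz\le C2^{-l\alpha}$. The other parts are bounded in $C^s$ separately, as $s-\alpha>0$.

The remaining terms containing $u$ are also bounded from $C^{s-\alpha}$ to $C^s$. Hence (19) is solvable, with
$$\sup_t\|u_t\|_{C^s}\le C\big(\|u_0\|_{C^s}+\sup_t\|G_t\|_{C^s}+\sup_t\|G_t'\|_{C^s}\big).\tag{20}$$

For any solution of (1), the coefficients $A,S$ are bounded in $C^s$. By duality with the backward equation, its marginals coincide with the solution of (19) for $\mathcal N=\mathcal N'=0$ and $G=G'=0$. This proves the case $i=0$.

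The difference of the densities for two data sets solves (19), with $G,G'$ controlled by the difference of the data. Together with (18), this gives Lipschitz dependence and uniqueness of the marginals. Uniqueness in law follows because the linear martingale problem is well posed. Existence follows by mollifying the data and using Lipschitz dependence for a smaller $s$.

It suffices to bound the time derivatives for smooth data, since the bounds pass to the limit. Then $p$ and $w$ are smooth on $[0,T]\times\mathbb T$. Let $\vartheta=t(T-t)$ and $\mathsf D=\vartheta\partial_t$, so that
$$\partial_t\mathsf D^i=(\mathsf D+\vartheta')^i\partial_t .$$
For $i\ge1$, the function $\mathsf D^ip$ therefore solves (19) with zero initial value, and $G,G'$ involve only $\mathsf D^jp$ with $j<i$. By induction and (20), it is bounded in $C^s$. In the same way, $\mathsf D^iw$ has zero terminal value and is bounded in $C^{s+2}$. Finally, $\vartheta^i\partial_t^i$ is a combination of $\mathsf D,\dots,\mathsf D^i$ with polynomial coefficients. ∎

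For the last lemma, let $g=(g^i)$ be a finite family of bounded functions on $[0,T]\times\mathbb T$. A *monomial of degree $e$* is an expression
$$\mathsf E\Big[\Xi_t(x)\prod_{l=1}^eg^{i_l}(u,\chi_l(x))\Big].$$
The weight $\Xi_t$, the time $u$ and the maps $\chi_l$ are random, with a joint law that depends on $t$. Each $\chi_l$ is either a translation or a constant map. The *size* of the monomial is $\sup_t\operatorname{ess\,sup}\|\Xi_t\|_*$.

**Lemma 8.** *For every $K$ there is $\epsilon_0=\epsilon_0(K,d,r)>0$ with the following property. Suppose that each $g^i$ equals a sum of at most $K$ monomials of degree at most three, up to a uniform error $\zeta$. Suppose also that $\|g\|_\infty\le\mathcal A$, that monomials of degree zero have size at most $\mathcal A$, and that those of degree $e\ge1$ have size at most $\epsilon_0\mathcal A^{1-e}$. Then for every depth $D$ there are random functions $U^i_t$ with*
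$$\|U_t^i\|_*\le2K\mathcal A,\qquad\|\mathsf EU_t^i-g_t^i\|_\infty\le2\zeta+2^{-D}\mathcal A .$$
*Each is a product of weights along a random tree, whose number of vertices has an exponential tail uniformly in $D$.*

*Proof.* Add zero monomials so that each equation has exactly $K$ of degree zero and $K$ of positive degree. At depth zero, return $0$. At depth $D$, select one monomial, with probability $3/(4K)$ for each of the first kind and $1/(4K)$ for each of the second. Draw its weight, time and maps. Replace its unknowns by conditionally independent copies of depth $D-1$, and divide by the selection probability.

Let $C_*$ be the product constant of $\|\cdot\|_*$. A monomial of degree zero gives norm at most $4K\mathcal A/3$. By induction, a monomial of degree $e\ge1$ gives at most
$$4K\epsilon_0\mathcal A^{1-e}(2KC_*\mathcal A)^e\le2K\mathcal A,$$
provided $\epsilon_0$ is small.

By independence, $\mathsf EU$ is the $D$-th iterate, started at zero, of the map defined by the sums of monomials. For small $\epsilon_0$, this map is $\frac12$-Lipschitz on the uniform ball of radius $2K\mathcal A$. The ball contains $g$ and all the iterates, which gives the bias bound.

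The tree is dominated by a Galton–Watson tree with three children with probability $1/4$ and none otherwise. This tree is subcritical, so its size has an exponential tail. ∎
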